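# The Average Stationary Policy of a Finite-Horizon Markov Decision Process: Lower Bounds and Their Limit

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mundhenk, Goldsmith, Lusena and Allender proved that it is PP-complete to decide whether the stationary policies of a partially-observable Markov decision process have positive average performance. We ask how far this hardness extends. The exact problem remains PP-complete for deterministic, fully-observable processes with two actions. However, for explicitly given fully-observable processes with nonnegative rewards and a unary horizon, the average has a fully polynomial randomized approximation scheme. Under the same hypotheses, so do the number of stationary policies with positive performance and every fixed moment of the performance.

Lower bounds show that these hypotheses cannot simply be dropped. Approximating the average is NP-hard if rewards may be negative, if only the last reward counts, if pairs of states may share observations, or if the horizon is binary. Approximating the $p$-th moment is W[1]-hard in the parameter $p$.

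## 1 Introduction

A Markov decision process (MDP) models a stochastic system steered by a controller. The simplest controllers are the stationary policies, which fix one action for each observation. Besides asking for the best policy, one can ask how well a randomly chosen policy performs, or how many policies earn anything at all. The same questions arise when the "actions" are permanent local conditions, such as failures in a network, that are drawn independently before the process starts.

Mundhenk, Goldsmith, Lusena and Allender [13, Section 8] introduced the *policy average problem*. For partially-observable MDPs (POMDPs) they showed that it is PL-complete for time-dependent policies and PP-complete for stationary ones. The reason for the difference is that a stationary policy must repeat its choice whenever an observation recurs. Their Theorem 5.4 also implies that, for POMDPs with nonnegative rewards, the stationary average is NP-hard to approximate within any factor. Both hardness proofs let many states share an observation. The stationary average for fully-observable MDPs is not classified there.

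We show that the first hardness result extends to fully-observable MDPs and that, unless NP = RP, the second does not. The main theorem is a fully polynomial randomized approximation scheme (FPRAS) for the stationary average of a fully-observable MDP with nonnegative rewards and a unary horizon. The error is relative. Sampling policies directly does not achieve this, because an exponentially small fraction of them may account for almost all of the average.

Table 1 lists the results. Each row after the first makes one change to the first.

| Problem | Complexity | Theorem |
|---|---|---|
| Approximate the average (fully-observable, nonnegative rewards, unary horizon) | FPRAS | 5.7 |
| Count policies with positive performance | FPRAS | 5.7 |
| $p$-th moment, $p$ fixed | FPRAS | 5.7 |
| Compare exactly with a threshold | PP-complete | 3.1 |
| Unrestricted rewards | sign is PP-complete | 3.1 |
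| Only the last reward counts | NP-hard within any factor | 4.1 |
| Up to two states per observation | NP-hard within any factor | 4.2 |
| Binary horizon | NP-hard within $2^{n^{1-\delta}}$ | 4.4 |
| Count policies with performance $0$, or at least a threshold | NP-hard within $2^{n^{1-\delta}}$ | 4.4 |
| $p$-th moment, parameter $p$ | W[1]-hard within factor 2 | 4.5 |

Table 1: Averages over stationary policies of $n$-state MDPs ($\delta>0$ is any constant)

Approximation of *optimal* policies was studied by Lusena, Goldsmith and Mundhenk [12]. Abel et al. [1] proposed the fraction of stationary policies below a given value as a measure of the difficulty of learning, and showed that it is NP-hard to compute. Chen, Yuan and Zhang [4] used simple paths to prove #P-hardness for the linear threshold model, in which each vertex chooses one random edge. Our Theorem 3.1 uses the same connection.

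The closest algorithms concern network reliability. The FPRAS of Arenas et al. [3] for counting the words accepted by an automaton led to schemes for two-terminal reliability in acyclic graphs [2, 7]. A 2026 preprint of Feng, Fu and Guo [6] treats arbitrary graphs. We cite it from memory and use none of its statements. As we recall it, their algorithm samples from a reweighted mixture of the events "$v$ reaches the target" and learns the weights by annealing, following Jerrum, Sinclair and Vigoda [9]. Our algorithm has that outline, and we claim no novelty for it. We also use the flow method for Markov chains [16], and the exchange of two random inputs along a decision tree, familiar from [14].

Reliability is the probability of a monotone event in independent edges. The performance of a policy is instead a real number, generated by a random walk that revisits states and has a deadline. There is also no ordering of the actions that makes it monotone. The new ingredients are two lemmas about such walks. Lemma 5.3 joins trajectories that belong to independent policies. Lemma 5.4 orders the states so that, for every initial segment, an inverse polynomial fraction of the reward comes from trajectories that never re-enter the segment. Two-terminal reliability with a bound on the path length is a special case of the resulting theorem.

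Section 2 fixes notation. Sections 3 and 4 contain the lower bounds, and Section 5 contains the approximation scheme.

## 2 Definitions and Preliminaries

### 2.1 Complexity Theory: Counting and Approximation

We use the standard complexity classes as in [15]. Completeness is under polynomial-time many-one reductions. An *FPRAS* for a nonnegative quantity $Z$ takes an instance and $0<\varepsilon<1$, runs in time polynomial in the instance size and $1/\varepsilon$, and with probability at least $3/4$ outputs a number in $[(1-\varepsilon)Z,(1+\varepsilon)Z]$.

We use three known facts.

- Given a directed graph, two vertices $y_0,z$ and a binary integer $K$, it is PP-complete to decide whether there are at least $K$ Hamiltonian paths from $y_0$ to $z$. This follows from the count-preserving reduction from satisfiability to Hamiltonian paths [15, Chapter 18].
- Deciding whether a graph has a $k$-clique is NP-hard [10], and W[1]-hard with parameter $k$ [5].
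- Let $P$ be an irreducible Markov chain, reversible with respect to $\nu$, that stays in place with probability at least $1/2$. Put
$$\mathcal D(g)=\tfrac12\sum_{\eta,\eta'}\nu(\eta)P(\eta,\eta')\,(g(\eta)-g(\eta'))^2 .$$
If $\mathrm{Var}_\nu(g)\le T\,\mathcal D(g)$ for all $g$, then from any start the chain is within total variation distance $\delta$ of $\nu$ after $\lceil T\ln(1/(\delta\min_\eta\nu(\eta)))\rceil$ steps [11, Chapters 12 and 13].

### 2.2 Markov Decision Processes

As in [13], an MDP has a set $\mathcal S$ of $n$ states, an initial state $s_0$, and a set $\mathcal A$ of $q$ actions. It has transition probabilities $t(s,a,s')$, rewards $r(s,a)$, and an observation for each state. The sum $\sum_{s'}t(s,a,s')$ is $1$ or $0$, and in the latter case the process halts.

The MDP is *fully-observable* if distinct states have distinct observations. It is *deterministic* if every transition probability is $0$ or $1$. All MDPs here are *flat*, that is, given by explicit tables of binary numbers.

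### 2.3 Policies and Averages

A *stationary policy* $\pi$ maps observations to actions. From now on, "policy" means stationary policy. A policy and a starting state $u$ determine a Markov chain $X_0=u,X_1,\dots$. Its expected reward over $m$ steps is
$$V^\pi_m(u)=\sum_{i=0}^{m-1}\mathbb E[\text{reward earned in state }X_i].$$
The *performance* of $\pi$ for horizon $h$ is $V_h^\pi(s_0)$. The *stationary average* is the mean performance over all policies. Unless stated otherwise, $h\ge1$ is given in unary. This includes the convention $h=n$ of [13].

Our algorithm handles more general averages. A *product distribution* $\mu$ chooses the action of each state independently, with given rational probabilities. For an integer $p\ge0$, a *utility of degree $p$* is a nondecreasing function $\Phi:[0,\infty)\to[0,\infty)$, not identically zero, such that
$$\Phi(0)=0\qquad\text{and}\qquad \Phi(cv)\le c^p\,\Phi(v)\quad\text{for all }c\ge1,\ v\ge0 .$$
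Such a function is positive on $(0,\infty)$. We assume that it maps rationals to rationals and can be evaluated in polynomial time. Examples are the indicator of $v>0$ (degree 0), $\min(v,\theta)$ for $\theta>0$ (degree 1), and $v^p$ for $p\ge1$.

## 3 Exact Averages

We first remove partial observability from Theorem 8.2 of [13].

**Theorem 3.1** *For deterministic fully-observable MDPs with two actions and horizon $n$, it is PP-complete to decide whether the stationary average is positive. If the rewards are nonnegative, it is PP-complete to decide whether the average exceeds a given threshold.*

**Proof** After clearing denominators, both problems ask for the sign of a sum, over all policies, of polynomial-time computable integers. Hence both are in PP.

For hardness, take a directed graph with $m\ge2$ vertices, endpoints $y_0\neq z$, and a bound $K\ge 1$. Put $d=\lceil\log_2m\rceil$ and $\ell=d(m-1)$. We may assume $K\le2^\ell$.

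Replace each vertex $y\ne z$ by a binary decision tree with $2^d-1$ states, rooted at $y$. Of the $2^d$ action sequences through this tree, exactly one leads to each out-neighbor of $y$. The others lead to an absorbing sink. A new initial state leads to $y_0$.

A trajectory that repeats a state cycles forever. Therefore $z$ can be reached only along a simple path of the graph. A random policy follows a given simple path of $j$ edges with probability $2^{-dj}$, and then arrives at $z$ at time $1+dj$.

Make $z=z_0$ part of a cycle $z_0,\dots,z_\ell$ that is followed under both actions. Let $e=(n-1-\ell)\bmod(\ell+1)$. By adding one unreachable state if necessary, we ensure $e\ne0$. Give reward $2^{\ell+1}$ in $z_{e-1}$, reward $-2^{\ell+1}$ in $z_e$, reward $1-2K$ in the initial state, and reward $0$ elsewhere.

A trajectory that spends $i$ steps on the cycle earns $2^{\ell+1}$ there if $i\equiv e\pmod{\ell+1}$, and $0$ otherwise. Here $i=n-1-dj$ with $0<dj\le\ell$, so the congruence holds exactly when $j=m-1$. If there are $H$ Hamiltonian paths from $y_0$ to $z$, the average is therefore $2H-2K+1$. This is positive iff $H\ge K$.

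Finally, adding $2^{\ell+1}$ to every reward makes the rewards nonnegative and raises the average by $n2^{\ell+1}$. □

## 4 Nonapproximable Averages

All rewards in this section are $0$ or $1$.

### 4.1 Terminal Rewards and Partial Observability

An approximation within any factor reveals whether a quantity is positive. It thus suffices to prove that positivity is hard.

**Theorem 4.1** *If only the reward of the last step counts, then positivity of the stationary average is NP-hard for deterministic fully-observable MDPs with two actions.*

**Proof** Use the decision trees of Theorem 3.1 without the cycle. State $z$ has reward $1$ and leads to the sink, and all other rewards are $0$. With horizon $\ell+2$, some policy earns a reward in the last step iff there is a Hamiltonian path from $y_0$ to $z$. □

The next statement sharpens [13, Theorem 5.4] by the forbidden-pairs technique of [8].

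**Theorem 4.2** *Positivity of the stationary average is NP-hard for deterministic two-action POMDPs with nonnegative rewards and at most two states per observation.*

**Proof** Take a 3CNF formula. Each occurrence of a literal gets a *corridor state* and a *clause state*, and these two share an observation. Every other state has its own observation.

The process first visits a choice state for each variable, where the action assigns a truth value. After each choice it passes through the corridor states of the occurrences just made false. In a corridor state, action 0 continues and action 1 leads to a sink.

The process then visits the clauses in order. In a clause state, action 1 advances to the next clause. Action 0 advances to the next occurrence in the same clause, or to the sink if there is none. Passing the last clause earns reward 1. The horizon is $n$.

A policy that earns the reward plays 1 on some occurrence in each clause. The corridor state of that occurrence cannot have been traversed, so its literal is true. Conversely, a satisfying assignment gives a successful policy that plays 1 exactly on the true occurrences. □

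### 4.2 Long Horizons and Other Utilities

One construction yields the remaining lower bounds. Take a graph with at least one edge, and integers $k\ge2$ and $d\ge1$. Put $\kappa=\binom k2$. The actions are the $q\ge2$ ordered pairs of adjacent vertices. The fully-observable MDP has an absorbing sink and the following states.

- The initial state moves, under every action, to one of $\kappa$ *pair states* $(i,j)$, where $1\le i<j\le k$.
- Under action $(y,y')$, pair state $(i,j)$ moves to one of the $2d$ *guards* $(i,y,l)$ and $(j,y',l)$, where $1\le l\le d$.
- A guard returns to the initial state under the first action. Under every other action it moves to the sink.

Each random move uses binary fractions that are at least half of the uniform probability. Unreachable states may be added so that $n\ge q$. Call a policy *safe* if it cannot reach the sink. Let $P$ be the fraction of safe policies, and put $P_0=q^{-d(k+1)}$.

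**Lemma 4.3** *If the graph has a $k$-clique, then $P\ge q^{d-\kappa}P_0$. Otherwise $P\le P_0$.*

*Suppose further that every state but the sink has reward 1, that $p\ge1$, and that $(h/(24\kappa d))^p\ge1/P_0$. Then the $p$-th moment of the performance is at least $q^{d-\kappa}h^pP_0$ in the first case, and at most $2h^pP_0$ in the second.*

**Proof** The actions at the pair states name a set of pairs $(i,y)$, at least one for every $i$. If they name $c$ pairs, the policy is safe with conditional probability $q^{-dc}$. We have $c=k$ exactly when the actions consistently describe a $k$-clique. Each choice of actions at the pair states has probability $q^{-\kappa}$. This gives the bounds on $P$.

A safe policy has performance $h$. Under an unsafe policy, each round of three steps ends in the sink with probability at least $1/(8\kappa d)$, so the performance is at most $24\kappa d$. The $p$-th moment therefore lies between $h^pP$ and $h^pP+h^pP_0$. □

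**Theorem 4.4** *Fix $0<\delta<1$. For fully-observable MDPs with nonnegative rewards, each of the following is NP-hard to approximate within a factor $2^{n^{1-\delta}}$:*

1. *the stationary average, when the horizon is given in binary;*
2. *the number of policies with performance at least a given threshold, for horizon 4;*
3. *the number of policies with performance 0, for horizon 3.*

**Proof** The number $n$ is at most $d$ times a polynomial in the size of the graph. Hence some polynomially bounded $d$ satisfies $q^{d-\kappa}/2>2^{2n^{1-\delta}}$.

For (1), apply Lemma 4.3 with $p=1$ and $h=24\kappa d/P_0$. This horizon has polynomially many bits. For (2), use the same rewards and observe that a policy has performance 4 iff it is safe. For (3), reward only the actions leading from a guard to the sink. Then a policy has performance 0 iff it is safe. □

**Theorem 4.5** *For fully-observable MDPs with nonnegative rewards and unary horizon, approximating the $p$-th moment of the performance within a factor 2 is W[1]-hard with parameter $p$.*

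**Proof** Take $d=\kappa+4$, $h=24\kappa dq$ and $p=d(k+1)$. Then $h$ is polynomially bounded and $p$ depends only on $k$. The two cases of Lemma 4.3 differ by a factor of at least $8$. □

## 5 Fully-Observable MDPs with Nonnegative Rewards

In this section the MDP is fully-observable and its rewards are nonnegative. In particular, $V^\pi_m(u)$ is nondecreasing in $m$. We fix a product distribution $\mu$ and a utility $\Phi$ of degree $p$, and we consider only policies in the support of $\mu$.

The algorithm runs a Markov chain on policies that changes one action at a time. To prove that it mixes, we transform a policy of high performance into a random one, state by state. The order of the changes must ensure that no intermediate policy is used too often. Sections 5.1 and 5.2 construct this order. In both, a starting state $s$ and a horizon $1\le\tau\le h$ are fixed arbitrarily.

### 5.1 Stopping Rules

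For $U\subseteq\mathcal S$, let $\pi[U]\sigma$ be the policy that agrees with $\pi$ on $U$ and with $\sigma$ elsewhere. A *stopping rule* is a map $\rho$ from policies to sets of states such that $\rho(\pi')=\rho(\pi)$ whenever $\pi'$ agrees with $\pi$ on $\rho(\pi)$.

**Lemma 5.1** *Let $\rho$ be a stopping rule, let $\pi,\sigma$ be independent with distribution $\mu$, and put $U=\rho(\pi)$. Then $\zeta=\pi[U]\sigma$ and $\eta=\sigma[U]\pi$ are independent with distribution $\mu$. In particular, $\eta$ is independent of the pair $(U,\pi|_U)$.*

**Proof** Since $\rho(\zeta)=U$, the map $(\pi,\sigma)\mapsto(\zeta,\eta)$ is an involution. It preserves the product $\mu(\pi)\mu(\sigma)$. The pair $(U,\pi|_U)$ is a function of $\zeta$. □

For a policy $\pi$ and a set $U$, define three quantities.

- $\mathrm{reach}^\pi_i(U,u)$ is the probability, starting in $s$, that for some $j\le i$ we have $X_j=u$ and $X_0,\dots,X_{j-1}\in U$.
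- $\mathrm{in}^\pi(U)$ is the expected reward, starting in $s$, earned at times $j<\tau$ for which $X_0,\dots,X_j\in U$.
- $\mathrm{out}^\pi_m(U,u)$ is the expected reward, starting in $u$, earned at times $j<m$ for which $X_0,\dots,X_j\notin U$.

The first two depend only on $U$ and $\pi|_U$, and are nondecreasing in $U$. The first is also nondecreasing in $i$. The third is at most $V^\eta_m(u)$ for every $\eta$ that agrees with $\pi$ outside $U$.

Stopping the chain at its first visit to $u$ gives
$$\mathrm{reach}^\pi_i(U,u)\;V^\pi_{\tau-i}(u)\le V^\pi_\tau(s)\qquad(0\le i\le\tau).\tag{1}$$
If $\pi$ and $\pi'$ differ only at $w$, then
$$V^\pi_m(u)\le V^{\pi'}_m(u)+V^\pi_m(w).\tag{2}$$
Indeed, the reward before the first visit to $w$ contributes $\mathrm{out}^\pi_m(\{w\},u)\le V_m^{\pi'}(u)$. The remaining reward contributes at most $V^\pi_m(w)$.

Fix an ordering of $\mathcal S$. An *$(i,c)$-step* adds to the current set $U$ the first state $w\notin U$ with $\mathrm{reach}^\pi_i(U,w)\ge c$. Let $B^\pi(i,c)$ be the set obtained from $\emptyset$ by taking $(i,c)$-steps for as long as possible.

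Whether a step is possible, and which state it adds, depends only on the actions in the current set. So any prescribed sequence of such growth phases, cut off at a prescribed size, is a stopping rule.

**Lemma 5.2**

1. *If $i\le i'$ and $c\ge c'$, then $B^\pi(i,c)\subseteq B^\pi(i',c')$. Moreover, taking $(i',c')$-steps from the former set for as long as possible yields the latter.*
2. *If $c>0$ and $\mathrm{reach}^\pi_i(\mathcal S,u)\ge nc$, then $u\in B^\pi(i,c)$.*

**Proof** Call a set $(i,c)$-closed if it admits no $(i,c)$-step. By monotonicity, an $(i,c)$-step taken from a subset of an $(i,c)$-closed set stays inside that closed set. Thus $B^\pi(i,c)$ is the least $(i,c)$-closed set, and it is reached from each of its subsets. Every $(i',c')$-closed set is $(i,c)$-closed. This proves the first claim.

For the second, write $B=B^\pi(i,c)$. If $u\notin B$, then a trajectory that reaches $u$ by time $i$ must leave $B$ by time $i$. This has probability at most $\sum_{w\notin B}\mathrm{reach}^\pi_i(B,w)<nc$. □

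### 5.2 Joining and Cutting Trajectories

One policy may be good at reaching $u$, and another good at earning reward from $u$. They may disagree on many states that both of them use. The next lemma shows that, on average, these conflicts cost only a polynomial factor.

**Lemma 5.3** *For all $u\in\mathcal S$, $0\le i<\tau$ and $b,c>0$,*
$$\Pr_{\pi\sim\mu}\big[\mathrm{reach}^\pi_i(\mathcal S,u)\ge c\big]\cdot\mathbb E_{\sigma\sim\mu}\,\Phi\big(bc\,V^\sigma_{\tau-i}(u)\big)\;\le\;n^{2p+1}\;\mathbb E_{\pi\sim\mu}\,\Phi\big(b\,V^\pi_\tau(s)\big).$$

**Proof** Draw $\pi,\sigma$ independently from $\mu$. Let $w_1,w_2,\dots$ be the states added by successive $(i,c/n)$-steps for $\pi$, starting from $\emptyset$. Let $U_j$ consist of the first $j$ of them, or all of them if there are fewer. Put $\zeta_j=\pi[U_j]\sigma$. By Lemma 5.1, each $\zeta_j$ has distribution $\mu$.

Suppose that $\mathrm{reach}^\pi_i(\mathcal S,u)\ge c$. By Lemma 5.2, $u=w_l$ for some $l$. We have $\zeta_0=\sigma$, and $\zeta_{j-1}$ and $\zeta_j$ differ at most at $w_j$. Applying (2) for $j=1,\dots,l-1$ gives
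$$V^\sigma_{\tau-i}(u)\le\sum_{j=1}^{l}V^{\zeta_{j-1}}_{\tau-i}(w_j).$$

The policy $\zeta_{j-1}$ agrees with $\pi$ on $U_{j-1}$, so $\mathrm{reach}^{\zeta_{j-1}}_i(U_{j-1},w_j)\ge c/n$. By (1), the $j$-th summand is at most $(n/c)V^{\zeta_{j-1}}_\tau(s)$. Hence $cV^\sigma_{\tau-i}(u)\le n^2\max_{0\le j<n}V^{\zeta_j}_\tau(s)$.

It follows that, for all $\pi$ and $\sigma$,
$$\mathbf 1\big[\mathrm{reach}^\pi_i(\mathcal S,u)\ge c\big]\;\Phi\big(bcV^\sigma_{\tau-i}(u)\big)\le n^{2p}\sum_{j=0}^{n-1}\Phi\big(bV^{\zeta_j}_\tau(s)\big).$$
Taking expectations completes the proof. □

We now choose the order in which actions are changed. A state may be reachable quickly with small probability, or slowly with large probability. Which possibility matters depends on the rest of the policy. We therefore let the order depend on the whole policy, but require each initial segment to come from a fixed, small family of stopping rules.

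Let $t_{\min}$ be the least positive transition probability, or 1 if there is none. Put
$$L=\lceil\log_2(2n/t_{\min}^h)\rceil,\qquad C=\{1,2^{-1},\dots,2^{-L}\}.$$
The family $\mathcal R$ has one rule for each choice of $0\le i<h$, $c\in C$, $c'\in C\cup\{0\}$ and $0\le k\le n$. This rule starts from $\emptyset$ and takes $(i,c)$-steps for as long as possible. It then takes $(i+1,c')$-steps for as long as possible. It stops early once the set has $k$ elements. Put
$$D=h(L+2)^2(n+1),\qquad G=8h^2n^2D,\qquad\Gamma=2nG^2 .$$
Then $|\mathcal R|\le D$, and all three numbers are polynomial in the input size.

**Lemma 5.4** *Let $v=V^\pi_\tau(s)>0$. There is a chain $\emptyset=U_0\subset U_1\subset\dots\subset U_n=\mathcal S$, with $|U_k|=k$, in which every member has the form $\rho(\pi)$ for some $\rho\in\mathcal R$, and every nonempty member $U$ satisfies one of the following:*

*(I) $v\le\Gamma\cdot\mathrm{in}^\pi(U)$;*

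*(II) $v\le\Gamma\cdot\mathrm{reach}^\pi_i(U,u)\cdot\mathrm{out}^\pi_{\tau-i}(U,u)$ for some state $u$ and some $1\le i<\tau$.*

**Proof** We omit the superscript $\pi$. Write $t(w,u)$ and $r(w)$ for the transition probabilities and rewards under $\pi$. Let $d_j(w)$ be the probability that $X_j=w$, starting in $s$.

*Choosing a trajectory.* Draw a sequence $y_0=s,y_1,\dots,y_\ell$, of any length $0\le\ell<\tau$, with probability
$$t(y_0,y_1)\cdots t(y_{\ell-1},y_\ell)\,r(y_\ell)/v .$$
These probabilities sum to 1.

For a set $U\ni s$, let $j$ be the last index with $y_j\in U$. The *exit* from $U$ is the triple $(j,y_j,y_{j+1})$, where we put $y_{\ell+1}=\bot$. For $w\in U$, the exits $(j,w,\bot)$ and $(j,w,u)$ have the respective probabilities
$$\frac{d_j(w)\,r(w)}v\qquad\text{and}\qquad\frac{d_j(w)\,t(w,u)\,\mathrm{out}_{\tau-j-1}(U,u)}v.\tag{3}$$

We want a sequence with two properties.

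(a) For every $\rho\in\mathcal R$ with $s\in\rho(\pi)$, its exit from $\rho(\pi)$ is one that has probability at least $1/G$.

(b) For all $i<j\le\ell$, we have $d_j(y_j)\le G\,d_i(y_i)$.

Each set has at most $2hn^2$ possible exits. So (a) fails with probability at most $2hn^2D/G\le1/4$.

For (b), observe that $v\ge d_j(w')V_{\tau-j}(w')$. Thus, if $i<j<\tau$ and $d_j(w')>0$,
$$\Pr[\ell\ge j,\ y_i=w,\ y_j=w']\le\frac{d_i(w)\,V_{\tau-j}(w')}v\le\frac{d_i(w)}{d_j(w')}.$$
Summing over the quadruples $(i,j,w,w')$ with $d_j(w')>G\,d_i(w)$ shows that (b) fails with probability at most $h^2n^2/G\le1/8$. Fix a sequence of positive probability that has both properties.

*Constructing the chain.* For $0\le i\le\ell$, let $c_i$ be the largest power of two not exceeding $\min_{j\le i}d_j(y_j)/n$. Then $c_0\ge\dots\ge c_\ell$. Each $c_i$ lies in $C$, because $d_j(y_j)\ge t_{\min}^h$. By (b),
$$d_i(y_i)\le2nG\,c_i.\tag{4}$$

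Put $B_i=B(i,c_i)$. By Lemma 5.2, $\{s\}=B_0\subseteq\dots\subseteq B_\ell$ and $y_i\in B_i$. The chain passes from $\emptyset$ to $B_0$ by one $(0,c_0)$-step. It passes from $B_i$ to $B_{i+1}$ by $(i+1,c_{i+1})$-steps, and from $B_\ell$ to $\mathcal S$ by $(\ell+1,0)$-steps. Every set on the way is produced by a rule in $\mathcal R$.

*Verifying (I) or (II).* Let $U\subseteq B_\ell$ be a nonempty member of the chain, and let $(j,w,u)$ be the exit from $U$. Since $w=y_j\in B_j$, the state $w$ entered the chain by an $(i,c_i)$-step with $i\le j$. Since $w\in U$, that step was taken from a subset of $U$. By monotonicity and (4),
$$\mathrm{reach}_j(U,w)\ge c_i\ge c_j\ge\frac{d_j(w)}{2nG}.$$

If $u=\bot$, then (a) and (3) give
$$\mathrm{in}(U)\ge\mathrm{reach}_j(U,w)\,r(w)\ge\frac v{2nG^2},$$
which is (I).

Otherwise $j+1\le\ell<\tau$, and $\mathrm{reach}_{j+1}(U,u)\ge\mathrm{reach}_j(U,w)\,t(w,u)$. Now (a) and (3) give (II), with $j+1$ as the index.

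For $U=B_\ell$ the first case applies, because $y_\ell\in B_\ell$. As $\mathrm{in}(U)$ is nondecreasing in $U$, (I) also holds for all later members of the chain. □

### 5.3 A Markov Chain on Policies

A *marker* is a triple $x=(u,m,b)$, where $u\in\mathcal S$, $1\le m\le h$, and $b=2^{-e}$ for an integer $0\le e\le L(h-m)$. Its function is
$$f_x(\pi)=\Phi\big(b\,V^\pi_m(u)\big).$$
There is one further marker $*$, with $f_*=1$. The number $N$ of markers is polynomial in the input size.

Let $Z_x=\mathbb E_\mu f_x$. Our goal is to approximate $Z_{(s_0,h,1)}$. In this subsection we assume that every $Z_x$ is positive, which Section 5.4 will arrange. Define
$$\mu_x(\pi)=\frac{\mu(\pi)f_x(\pi)}{Z_x},\qquad F(\pi)=\sum_x\frac{f_x(\pi)}{Z_x},\qquad K=D\,(2\Gamma)^p\,n^{2p+1}.$$

**Lemma 5.5** *For every marker $x$ there is a random sequence of policies $\eta_0,\dots,\eta_n$ with the following properties. Consecutive policies differ in at most one state. The endpoints $\eta_0$ and $\eta_n$ are independent, with distributions $\mu_x$ and $\mu$. For every $k$ and every policy $\eta$,*
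$$\Pr[\eta_k=\eta]\le K\,\mu(\eta)F(\eta).$$

**Proof** Draw $\pi\sim\mu_x$ and $\sigma\sim\mu$ independently. If $x=*$, replace the actions of $\pi$ by those of $\sigma$ in a fixed order. Every $\eta_k$ then has distribution $\mu$, and the bound holds because $F\ge1$.

Now let $x=(s,\tau,b)$. Since $\Phi(0)=0$, we have $V^\pi_\tau(s)>0$. For each such $\pi$ fix a chain as in Lemma 5.4, and put $\eta_k=\sigma[U_k]\pi$. Then $\eta_0=\pi$ and $\eta_n=\sigma$. The bound for $k=0$ holds because $f_x/Z_x\le F$.

Let $k\ge1$ and fix $\eta$. In the rest of the proof, expectations are over independent $\pi,\sigma\sim\mu$, and policies with $f_x(\pi)=0$ contribute nothing. Thus
$$Z_x\Pr[\eta_k=\eta]=\mathbb E\big[f_x(\pi)\,\mathbf 1[\eta_k=\eta]\big].$$

Suppose that $\eta_k=\eta$. In case (I) of Lemma 5.4, we have $f_x(\pi)\le\Gamma^p\,\Phi(b\cdot\mathrm{in}^\pi(U_k))$.

In case (II), the probability $\mathrm{reach}^\pi_i(U_k,u)$ is positive, and hence at least $t_{\min}^h$. Round it down to a power of two $c\in C$. Since $\eta$ agrees with $\pi$ outside $U_k$, we have $V_\tau^\pi(s)\le2\Gamma c\,V^\eta_{\tau-i}(u)$. Therefore
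$$f_x(\pi)\le(2\Gamma)^pf_{(u,\tau-i,bc)}(\eta).$$
The triple $(u,\tau-i,bc)$ is a marker, because $1\le i<\tau$ and $c\ge 2^{-L}$.

In both cases $U_k=\rho(\pi)$ for some $\rho\in\mathcal R$. Summing over all possibilities shows that $f_x(\pi)\mathbf 1[\eta_k=\eta]$ is at most
$$(2\Gamma)^p\sum_{\rho\in\mathcal R}\mathbf 1\big[\sigma[\rho(\pi)]\pi=\eta\big]\Big(\Phi\big(b\cdot\mathrm{in}^\pi(\rho(\pi))\big)+\sum_{u,i,c}\mathbf 1\big[\mathrm{reach}^\pi_i(\rho(\pi),u)\ge c\big]\,f_{(u,\tau-i,bc)}(\eta)\Big).$$
Here the inner sum is over $u\in\mathcal S$, $1\le i<\tau$ and $c\in C$.

For fixed $\rho$, the expression in large parentheses depends only on $\rho(\pi)$ and the actions of $\pi$ on this set. By Lemma 5.1 it is independent of the indicator in front of it, and that indicator has mean $\mu(\eta)$.

The first term in the parentheses has mean at most $Z_x$, since $\mathrm{in}^\pi(U)\le V^\pi_\tau(s)$ for every $U$. For the other terms, monotonicity and Lemma 5.3 give
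$$\Pr_{\pi\sim\mu}\big[\mathrm{reach}^\pi_i(\rho(\pi),u)\ge c\big]\le n^{2p+1}\,\frac{Z_x}{Z_{(u,\tau-i,bc)}}.$$
Distinct triples $(u,i,c)$ give distinct markers, and the marker $*$ contributes 1 to $F$. So the expression in parentheses has mean at most $n^{2p+1}Z_xF(\eta)$. Summing over the at most $D$ rules proves the bound. □

We do not know $F$, since it involves the numbers $Z_x$. The next lemma shows that rough estimates of these numbers suffice to compute accurate ones.

**Lemma 5.6** *Suppose we are given numbers $\hat Z_x\in[Z_x/4,\,4Z_x]$ for all markers, with $\hat Z_*=1$. Then, with probability at least $1-\delta$, we can estimate all $Z_x$ with relative error at most $\varepsilon$. The time is polynomial in $K$, $1/\varepsilon$, $\log(1/\delta)$ and the length of the data.*

**Proof** Put
$$\hat F=\sum_x f_x/\hat Z_x,\qquad W=\mathbb E_\mu\hat F\le4N,\qquad\nu=\mu\hat F/W.$$
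Then $\nu=\sum_x\alpha_x\mu_x$, where $\alpha_x=Z_x/(\hat Z_xW)\ge1/(16N)$. Since $F\le4\hat F$, we also have $\mu F\le16N\nu$.

Consider the following Metropolis chain. With probability $1/2$ it stays at the current policy $\eta$. Otherwise it picks a state and an action uniformly, forms the policy $\eta'$ with that one change, and moves there with probability $\min(1,\nu(\eta')/\nu(\eta))$. This ratio is computable in polynomial time, because dynamic programming yields all the values $V^\eta_m(u)$. The chain is irreducible on the support of $\mu$ and reversible with respect to $\nu$. Moreover,
$$\mathcal D(g)=\frac1{4nq}\sum_{(\eta,\eta')}\min(\nu(\eta),\nu(\eta'))\,(g(\eta)-g(\eta'))^2,$$
where the sum is over ordered pairs of policies that differ in exactly one state.

Choose a marker $x$ with probability $\alpha_x$, and draw the sequence of Lemma 5.5. Then $\eta_0$ has distribution $\nu$ and is independent of $\eta_n$. Applying that lemma to both $k-1$ and $k$ gives
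$$\Pr[\eta_{k-1}=\eta,\ \eta_k=\eta']\le16NK\min(\nu(\eta),\nu(\eta')).$$
By independence and the Cauchy–Schwarz inequality,
$$\mathrm{Var}_\nu(g)\le\mathbb E\big(g(\eta_0)-g(\eta_n)\big)^2\le n\sum_{k=1}^n\mathbb E\big(g(\eta_{k-1})-g(\eta_k)\big)^2\le64\,n^3qNK\;\mathcal D(g).$$
Also $\nu\ge\mu/(4N)$, so $\log(1/\min\nu)$ is polynomial in the length of the data. By the mixing bound of Section 2.1, we can sample from $\nu$ with total variation error $\delta'$ in time polynomial in $K$, $\log(1/\delta')$ and that length.

The random variable $Y_x=f_x/(\hat Z_x\hat F)$ lies in $[0,1]$, and under $\nu$ it has mean $\alpha_x\ge1/(16N)$. By Chernoff's bound, $O(N\varepsilon^{-2}\log(N/\delta))$ independent samples estimate every $\alpha_x$ with relative error $\varepsilon/3$, except with probability $\delta/2$. Choose $\delta'$ so that the sampling errors total at most $\delta/2$. The identity $Z_x=\hat Z_x\alpha_x/\alpha_*$ then gives the estimates. □

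### 5.4 The Approximation Scheme

**Theorem 5.7** *Let a flat fully-observable MDP with nonnegative rewards, a unary horizon $h$, and a product distribution $\mu$ be given, of total size $I$. Let $\Phi$ be a utility of degree $p$, as defined in Section 2.3. Then a randomized algorithm approximates*
$$Z=\mathbb E_{\pi\sim\mu}\,\Phi\big(V^\pi_h(s_0)\big)$$
*with relative error $\varepsilon$, with probability at least $3/4$, in time polynomial in $I^{p+1}$ and $1/\varepsilon$. For fixed $p$ this is an FPRAS.*

**Proof** First decide whether $Z=0$. Using only actions of positive $\mu$-probability, search for a path of fewer than $h$ transitions from $s_0$ to a state with a rewarding action. A shortest such path is simple, so a stationary policy realizes it. Hence $Z>0$ iff such a path exists. Assume from now on that one does.

Let $r_{\min}$ and $r_{\max}$ be the least and greatest positive rewards, and put $R=hr_{\max}$. Give every state a new action $\top$, which earns $R$ and halts. In the enlarged MDP, $V^\pi_m(u)\le2R$ for all $m\le h$.

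Let $\mu^\lambda$ be the product distribution in which each state chooses $\top$ with probability $\lambda$, and otherwise follows $\mu$. Write $Z^\lambda_x$ for the mean of $f_x$ under $\mu^\lambda$. For $\lambda>0$ all these means are positive, so Section 5.3 applies.

*The first stage.* Start with $\lambda_0=1/2$. For $x=(u,m,b)$, the variable $f_x/\Phi(2bR)$ lies in $[0,1]$. It is at least $2^{-p}$ whenever $u$ chooses $\top$, so its mean is at least $2^{-p-1}$. Direct sampling therefore estimates every $Z^{\lambda_0}_x$ within a factor 2.

*The later stages.* Put $\lambda_{j+1}=(1-\frac1{2n})\lambda_j$. Passing from $\lambda_j$ to $\lambda_{j+1}$ multiplies the probability of each action at each state by a number in $[1-\frac1{2n},\,1+\frac1{2n}]$. It thus multiplies the probability of each policy, and hence each mean $Z_x^{\lambda_j}$, by a number in $[1/2,2]$.

Consequently, estimates within a factor 2 at stage $j$ are within a factor 4 at stage $j+1$. Lemma 5.6 improves them to relative error $1/10$. We round each to the nearest power of two on a logarithmic scale. The results are again within a factor 2, and their lengths stay polynomial.

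*The last stage.* Let $\mu_{\min}$ be the least positive action probability in $\mu$. Put
$$v_{\min}=t_{\min}^h\,r_{\min},\qquad\beta=\mu_{\min}^n\Big(\frac{v_{\min}}{2R}\Big)^p .$$
Every positive performance is at least $v_{\min}$. Since $Z>0$, it follows that
$$Z\ge\mu_{\min}^n\,\Phi(v_{\min})\ge\beta\,\Phi(2R).$$
The distributions $\mu^\lambda$ and $\mu$ have total variation distance at most $n\lambda$. Therefore
$$\big|Z^\lambda_{(s_0,h,1)}-Z\big|\le n\lambda\,\Phi(2R)\le n\lambda Z/\beta.$$

Stop at the first $j$ with $\lambda_j\le\varepsilon\beta/(4n)$. At this stage, use Lemma 5.6 to estimate $Z^{\lambda_j}_{(s_0,h,1)}$ with relative error $\varepsilon/2$. The result approximates $Z$ with relative error at most $\varepsilon$.

The number of stages is $J=O(n\log(n/(\varepsilon\beta)))$, which is polynomial in $I$, $p$ and $\log(1/\varepsilon)$. Allow each stage failure probability $1/(4J)$. Since $K=I^{O(p+1)}$, the time bound follows. □

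**Corollary 5.8** *For flat fully-observable MDPs with nonnegative rewards and unary horizon, there is an FPRAS for the stationary average, for each fixed moment of the performance, and for the number of stationary policies with positive performance.*

**Proof** Take $\mu$ uniform. Use $\Phi(v)=v$, $\Phi(v)=v^p$, and the indicator of $v>0$, respectively. In the last case multiply the result by $q^n$. □

**Corollary 5.9** *Suppose the edges of a directed graph survive independently with given rational probabilities. There is an FPRAS for the probability that a path of at most $k$ surviving edges leads from a given source to a given target, where $k$ is part of the input.*

**Proof** We may assume that $k$ is less than the number of vertices. Introduce a state for each vertex and each edge. A vertex state moves to each of its outgoing edge states with positive probability, and halts if there are none. An edge state has two actions, one moving to the head of the edge and one halting. The distribution $\mu$ chooses the first with the survival probability of the edge.

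Only the target has positive reward. Apply Theorem 5.7 with horizon $2k+1$ and the indicator of $v>0$. □

## 6 Discussion and Open Questions

Full observability does not make the stationary average easier to compute exactly. With nonnegative rewards and a unary horizon, it does make the average easy to approximate.

Each lower bound in Section 4 corresponds to a step in the proof of Theorem 5.7. Inequalities (1) and (2) need extra time to be harmless, which fails for terminal rewards. Inequality (2) also needs one choice of action to affect only one state, which fails when observations are shared. The loss $\Gamma^p$ in Lemma 5.5 grows with both the horizon and the degree. By Theorem 4.4, the dependence of the running time on $h$ cannot be made polylogarithmic unless NP = RP. By Theorem 4.5, $p$ cannot be removed from the exponent unless $k$-clique has a randomized fixed-parameter algorithm.

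Two questions remain. First, the polynomial in Theorem 5.7 has large degree, and we do not know whether a practical version of the algorithm exists. Second, we do not know whether the stationary average has a deterministic approximation scheme under the same hypotheses, even one that runs in quasipolynomial time.
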